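# From passivation horizons to the nondeterminism of symbolic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how much nondeterminism a finite abstraction needs in order to admit a storage function with a prescribed quadratic supply rate and a small offset $\epsilon$. We treat continuously differentiable systems on compact sets, under sign conditions on the supply rate. The abstract input sets are required to be dense, and the storage functions to decay at a linear rate and to bound quadratically the state error and the input correction, with constants independent of $\epsilon$. In the first part, we attach to the system and the supply rate a passivation horizon $T$, which for linear systems is the step at which a Riccati recursion breaks down. When $T$ is finite, we show that order $(\log(1/\epsilon))^{1/T}$ successors are needed at some state and input. In the second part, we construct abstractions attaining this order. Under a stabilizability assumption, we also prove that boundedly many successors suffice exactly when the system is differentially passivable. Finally, a scalar example exhibits every exponent $1,\frac12,\frac13,\dots$

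## I. Introduction

Symbolic models replace a control system by a finite one, on which controllers for logical specifications can be computed [2]. For networks, they are built one subsystem at a time. Swikir, Girard and Zamani [1], building on [3], relate each subsystem to its symbolic model by a storage function, whose quadratic supply rate has to fit the interconnection. They obtain such models by rounding, provided the subsystem is incrementally passivable for that supply rate. Extensions cover stochastic and switched systems [4], [5]. The definition of a storage function in [1], however, also permits several abstract successors, one of which is selected after the concrete system has moved. Their construction makes no use of this freedom. Can it replace incremental passivity, and how many successors does that take?

For a single system, nondeterminism is a known substitute for incremental stability [6]. The number of transitions of grid abstractions is optimized in [7], and lower bounds on the number of states for autonomous systems appear in [8]. These results do not involve a supply rate. The closest work is in quantized control, since the choice of a successor can be read as a message. Martins [9] proved that finite-set feedback cannot give an unstable linear plant a finite $\ell_p$ gain. Logarithmic quantizers with infinitely many levels do achieve quadratic objectives [10], [11], and zooming achieves stability with finitely many [12]. Trade-offs between the number of levels and performance are given for undisturbed linear plants in [13] and, for an $H_\infty$ cost, in [14]. We are not aware of an earlier result giving the optimal order of the alphabet size for a prescribed dissipation inequality with persistent disturbances and vanishing offset.

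In this work, we answer the question for the systems and supply rates of Section II-B and the models of Definition 1. If the passivation horizon $T$ is finite, then the least possible number of successors has order

$$\big(\log(1/\epsilon)\big)^{1/T}$$

(Theorems 1 and 2). The reason is that a mismatch of internal inputs can have about $\log(1/\epsilon)$ different orders of magnitude. The supply rate lets the model leave it uncorrected for $T$ steps, and $b$ successors per step offer $b^T$ paths with which to identify its magnitude. Under a stabilizability assumption, Theorem 3 characterizes the systems for which $b$ stays bounded. For stable linear systems, it gives a converse to the construction in [1].

## II. Notation and Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $|v|_P^2=v^\top Pv$, and $[i;j]$ for an interval of integers. Logarithms have base 2. A subset of a set $A$ is $r$-dense if every point of $A$ is within distance $r$ of it. It is $r$-separated if its points are more than $r$ apart. Maximal $r$-separated subsets are $r$-dense. Boxes are compact and have nonempty interior.

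### B. Discrete-time control systems and supply rates

We consider a system

$$\Sigma:\qquad x^+=f(x,u,w),\qquad y_1=x,\qquad y_2=h(x),$$

with external input $u\in\mathbb U$, internal input $w\in\mathbb W$, and internal output $y_2$. The state set $\mathbb X\subset\mathbb R^n$ is nonempty and compact, and $\mathbb U,\mathbb W$ are finite unions of boxes. The maps $f,h$ are $C^1$ on the ambient spaces, and $f(\mathbb X\times\mathbb U\times\mathbb W)\subseteq\mathbb X$. Any preliminary feedback is absorbed in $f$. Abstract external inputs lie in a nonempty compact set $\mathbb U_0\subset\operatorname{int}\mathbb U$, which leaves room for corrections.

We fix a symmetric matrix $X$ with $X^{11}\succ0$ and the supply rate

$$s(d,y)=\begin{bmatrix}d\\y\end{bmatrix}^\top\begin{bmatrix}X^{11}&X^{12}\\X^{21}&X^{22}\end{bmatrix}\begin{bmatrix}d\\y\end{bmatrix}=|d+Ly|_{X^{11}}^2-|y|_Q^2,$$

where $L=(X^{11})^{-1}X^{12}$ and $Q=X^{21}L-X^{22}$. We assume $Q\succeq0$. When all subsystems have positive weights and $X^{11}\succ0$, this follows from the compositional matrix inequality of [1, Theorem 2], tested on vectors supported on one subsystem.

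Since $h$ is Lipschitz on $\mathbb X$, there is $c_0\ge1$ with

$$s(d,h(x)-h(x'))\ge |d|^2/c_0-c_0|x-x'|^2\qquad(x,x'\in\mathbb X).\tag{1}$$

### C. Storage functions and branching

**Definition 1.** Let $\alpha,\epsilon>0$ and $\kappa\in(0,1)$. Consider a finite system with

- $\sqrt\epsilon$-dense input sets $\hat{\mathbb U}\subseteq\mathbb U_0$ and $\hat{\mathbb W}\subseteq\mathbb W$;
- a state set $\hat{\mathbb X}$ and nonempty successor sets $\hat f(\hat x,\hat u,\hat w)\subseteq\hat{\mathbb X}$;
- an external output $\xi:\hat{\mathbb X}\to\mathbb X$, not necessarily injective, and the internal output $h\circ\xi$.

It is an *$\epsilon$-model with constants $(\alpha,\kappa)$* if there is a continuous $S:\mathbb X\times\hat{\mathbb X}\to\mathbb R_{\ge0}$ with the following two properties. First, for all $x,\hat x$,

$$\alpha|x-\xi(\hat x)|^2\le S(x,\hat x),\qquad \min_{\hat x'}S(x,\hat x')\le\epsilon.\tag{2}$$

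Second, for all $x,\hat x,\hat u$ there is $u\in\mathbb U$ with $\alpha|u-\hat u|^2\le S(x,\hat x)$ such that, for all $w\in\mathbb W$ and $\hat w\in\hat{\mathbb W}$, some $\hat x^+\in\hat f(\hat x,\hat u,\hat w)$ satisfies

$$S(f(x,u,w),\hat x^+)\le(1-\kappa)S(x,\hat x)+s\big(w-\hat w,\,h(x)-h(\xi(\hat x))\big)+\epsilon.\tag{3}$$

The *branching* $b$ of the model is the largest cardinality of a successor set. The *jump* of a transition is $|\xi(\hat x^+)-f(\xi(\hat x),\hat u,\hat w)|$.

Thus $S$ is a storage function in the sense of [1, Definition 2], with a quadratic lower bound, linear decay, $\rho_{ext}\equiv0$, and identity matrices $W,\hat W,H$. The extra requirements make the model represent all states and inputs of $\Sigma$. For a quadratic form $\mathcal G$ with linear decay, the rounding construction of [1] gives such models with $b=1$ once ties are broken.

### D. The passivation horizon

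For $\omega=(x,u,w)\in\Omega:=\mathbb X\times\mathbb U_0\times\mathbb W$, let $F_\omega$ and $H_x$ be the Jacobians of $f$ and $h$. We write $z=(e,a,d)$ for a variation of $(x,u,w)$ and define the quadratic form

$$g_\delta(x,z)=\delta|z|^2-s(d,H_xe).$$

Because $Q\succeq0$,

$$g_\delta\big(x,(e,a,-LH_xe)\big)\ge\delta(|e|^2+|a|^2).\tag{4}$$

Let $\mathcal V$ be the set of continuous $V:\mathbb X\times\mathbb R^n\to\mathbb R_{\ge0}$ with $V(x,re)=r^2V(x,e)$ for all $r\ge0$.

**Definition 2.** Let $V,V'\in\mathcal V$ and $\delta>0$. We say that $V$ *$\delta$-dominates* $V'$ if for all $x,e$ and $u\in\mathbb U_0$ there is $a$ such that, for all $w\in\mathbb W$ and all $d$,

$$V'(f(\omega),F_\omega z)+g_\delta(x,z)\le V(x,e).\tag{5}$$

System $\Sigma$ is *passivable over $t$ steps* if there are $\delta>0$ and $V_0=0,V_1,\dots,V_t\in\mathcal V$ such that each $V_j$, $j\in[1;t]$, $\delta$-dominates $V_{j-1}$. The *passivation horizon* $T$ is the supremum of such $t$. System $\Sigma$ is *differentially passivable* if some $V\in\mathcal V$ $\delta$-dominates itself for some $\delta>0$.

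The last property is a form of differential dissipativity under feedback [15], [16], and it implies $T=\infty$. We always have $T\ge1$: take $a=0$, a small $\delta$, and a large multiple of $|e|^2$ as $V_1$.

Taking $d=-LH_xe$ in (5) gives

$$\delta(|e|^2+|a|^2)\le V(x,e).\tag{6}$$

In particular $e=0$ forces $a=0$, so (5) also gives

$$V'\big(f(\omega),F_\omega(0,0,d)\big)\le d^\top(X^{11}-\delta I)d.\tag{7}$$

We call a function $V'\in\mathcal V$ *$\delta$-regular* if (7) holds strictly for all $\omega\in\Omega$ and $d\ne0$.

**Lemma 1.** *If $V'$ is $\delta$-regular, then*

$$(\mathcal T_\delta V')(x,e):=\max_{u\in\mathbb U_0}\ \min_a\ \max_{w\in\mathbb W,\,d}\ \big\{V'(f(\omega),F_\omega z)+g_\delta(x,z)\big\}\tag{8}$$

*is well defined, belongs to $\mathcal V$, and $\delta$-dominates $V'$. There is a constant $c$ such that every inner maximizer satisfies $|d|\le c(|e|+|a|)$.*

*Proof.* The expression in braces is continuous, and homogeneous of degree two in $z$. It is negative on the compact set where $e=0$, $a=0$, $|d|=1$. Hence it is negative whenever $|d|>c(|e|+|a|)$, for some $c$. By (4), the inner maximum is therefore attained, and only where $|d|\le c(|e|+|a|)$. It is continuous in $(x,u,e,a)$ and lies between $\delta(|e|^2+|a|^2)$ and $c'(|e|^2+|a|^2)$ for some $c'$. The minimization can thus be restricted to $\delta|a|^2\le c'|e|^2$. Locally, all extrema are over fixed compact sets, which gives continuity. Homogeneity and domination are immediate. ∎

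We set $V_0^\delta=0$, and $V_{j+1}^\delta=\mathcal T_\delta V_j^\delta$ as long as $V_j^\delta$ is $\delta$-regular. If $V_t^\delta$ is defined, then $t\le T$.

For linear systems, $T$ is computed by the Riccati recursion of a linear-quadratic game, as in [17].

**Lemma 2.** *Let $f=Ax+Bu+Dw$ and $h=Cx$. Set $P_0=0$ and, as long as $X^{11}-D^\top P_jD\succ0$, define $P_{j+1}$ by*

$$|e|^2_{P_{j+1}}=\min_a\max_d\big\{|Ae+Ba+Dd|_{P_j}^2-s(d,Ce)\big\}.$$

*Then $T$ is the first $j$ with $X^{11}-D^\top P_jD\not\succ0$, and $T=\infty$ if there is none.*

*Proof.* The inner maximum is a positive semidefinite quadratic form in $(e,a)$, so there is a linear minimizer $a=K_{j+1}e$.

Suppose $V_0,\dots,V_t$ are as in Definition 2. If $j<t$ and $V_j(x,e)\ge|e|^2_{P_j}$ for all $x,e$, then (7) shows that $P_{j+1}$ is defined, and (5) gives $V_{j+1}(x,e)\ge|e|^2_{P_{j+1}}$. By induction, $P_t$ is defined.

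Conversely, suppose $P_t$ is defined. Run the recursion with the gains $K_1,\dots,K_t$ fixed and with $\delta|z|^2$ added inside the braces. By continuity, its $t$ strict concavity conditions persist for small $\delta>0$. The resulting quadratic forms satisfy Definition 2. ∎

## III. Lower Bound Result

In this section, we show that the paths of length $T$ from a single abstract state must contain jumps of every order of magnitude.

**Lemma 3.** *For every $(\alpha,\kappa)$ there is $\delta>0$ with the following property. Suppose $V_t^\delta$ is defined but not $\delta$-regular. Then $t\geq1$, and there are $\Lambda\ge2$ and $c$ such that every $\epsilon$-model with constants $(\alpha,\kappa)$, branching $b$, and $\epsilon\le\Lambda^{-4}$ has a set $E$ of at most $cb^t$ transitions whose jumps meet every interval*

$$[r/\Lambda,\Lambda r],\qquad \Lambda\sqrt\epsilon\le r\le1/\Lambda.$$

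*Consequently,*

$$cb^t\ge\frac{\log(1/\epsilon)}{4\log\Lambda}-1.\tag{9}$$

*Proof.* **Choice of $\delta$.** Multiply (3) by $1-\tau$ and put $\tilde S=(1-\tau)S$. Use (1) on the term $-\tau s$, and use $S\ge\frac\alpha2(|x-\xi(\hat x)|^2+|u-\hat u|^2)$ on the term $-(1-\tau)\kappa S$. For small $\tau>0$ we get

$$\tilde S^+\le\tilde S+s-2\delta\big(|x-\xi(\hat x)|^2+|u-\hat u|^2+|w-\hat w|^2\big)+\epsilon,\tag{10}$$

where the arguments are those in (3), and $\tau,\delta>0$ do not depend on the model. We decrease $\delta$ so that $\delta I\prec X^{11}$. Then $V_0^\delta$ is regular, so $t\ge1$.

Write $V_j=V_j^\delta$. By hypothesis there are $\omega^*=(x_0,u^*,w^*)\in\Omega$ and a unit vector $d_0$ with

$$V_t\big(f(\omega^*),F_{\omega^*}(0,0,d_0)\big)\ge d_0^\top X^{11}d_0-\delta.\tag{11}$$

**Choice of $E$.** Let $\nu$ be a large integer and consider a model with $\epsilon\le\nu^{-8}$. Let $U_\nu$ be a maximal $1/\nu$-separated subset of $\hat{\mathbb U}$. Let $W_\nu$ be a maximal $1/\nu$-separated set among the points of $\hat{\mathbb W}$ whose $1/\nu$-ball lies in $\mathbb W$. These sets are $O(1/\nu)$-dense in $\mathbb U_0$ and $\mathbb W$, and their cardinalities are bounded in terms of $\nu$.

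Choose $\hat x_0$ with $S(x_0,\hat x_0)\le\epsilon$. Let $E$ consist of the transitions on paths of length $t$ from $\hat x_0$ with inputs in $U_\nu\times W_\nu$. It has at most $c_\nu b^t$ elements.

We claim that $\Lambda=\nu^2$ works for some $\nu$. Otherwise, for every large $\nu$ there are a model and $r\in[\nu^2\sqrt\epsilon,\nu^{-2}]$ such that

$$\text{no jump of a transition in $E$ lies in }[r/\nu^2,\nu^2r].\tag{12}$$

We derive a contradiction as $\nu\to\infty$. The symbols $O$ and $o$ refer to this limit.

**One step.** We build a joint run from $(x_0,\hat x_0)$. At step $k$ we choose $\hat u_k\in U_\nu$, and Definition 1 supplies $u_k$. We then choose $\hat w_k\in W_\nu$ and $w_k=\hat w_k+rd_k$, and Definition 1 supplies $\hat x_{k+1}$. Put $x_{k+1}=f(x_k,u_k,w_k)$, $\omega_k=(x_k,\hat u_k,\hat w_k)$, and

$$e_k=\frac{x_k-\xi(\hat x_k)}r,\qquad a_k=\frac{u_k-\hat u_k}r,\qquad z_k=(e_k,a_k,d_k),\qquad \sigma_k=\frac{\tilde S(x_k,\hat x_k)}{r^2}.$$

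If $\sigma_k=O(1)$, then $e_k,a_k=O(1)$. If also $d_k=O(1)$, then $w_k\in\mathbb W$ for large $\nu$. Since $r\to0$ and $\epsilon/r^2\to0$, inequality (10) gives

$$\sigma_{k+1}\le\sigma_k-g_{2\delta}(x_k,z_k)+o(1).\tag{13}$$

Hence $\sigma_{k+1}$ and $e_{k+1}$ are $O(1)$. Moreover, $x_{k+1}=f(\omega_k)+o(1)$ and

$$x_{k+1}-f(\xi(\hat x_k),\hat u_k,\hat w_k)=rF_{\omega_k}z_k+o(r).$$

The jump of this transition is therefore $O(r)$. For $k<t$ the transition belongs to $E$, so by (12) its jump is $o(r)$. Thus

$$e_{k+1}=F_{\omega_k}z_k+o(1)\qquad(k<t).\tag{14}$$

**Choice of the inputs.** At step $0$, use $d_0$ from (11) and take $\hat u_0,\hat w_0$ nearest to $u^*,w^*$. Since $\sigma_0$, $e_0$ and $a_0$ are $o(1)$, relations (11), (13) and (14) give

$$\sigma_1-V_t(x_1,e_1)\le-\delta+o(1).\tag{15}$$

At step $k\in[1;t]$, consider (8) with $V'=V_{t-k}$ at $(x_k,e_k)$. Let $\bar u$ attain the outer maximum and take $\hat u_k$ nearest to it. Once $a_k$ is known, let $(\bar w,d_k)$ attain the inner maximum for $\bar u$ and $a_k$, and take $\hat w_k$ nearest to $\bar w$. Lemma 1 gives $d_k=O(1)$, so all scaled variables stay bounded by induction. By uniform continuity and (14),

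$$V_{t-k+1}(x_k,e_k)\le V_{t-k}(x_{k+1},e_{k+1})+g_\delta(x_k,z_k)+o(1).$$

For $k=t$ this does not need (14), because $V_0=0$. Adding (13) and using $g_\delta\le g_{2\delta}$, we obtain

$$\sigma_{k+1}-V_{t-k}(x_{k+1},e_{k+1})\le\sigma_k-V_{t-k+1}(x_k,e_k)+o(1).$$

With (15), this gives $\sigma_{t+1}\le-\delta+o(1)$, contradicting $S\ge0$. The claim follows.

Finally, $\log r$ ranges over an interval of length $\frac12\log(1/\epsilon)-2\log\Lambda$, and each jump serves a part of length at most $2\log\Lambda$. This proves (9). ∎

**Theorem 1.** *Suppose $T<\infty$. For every $(\alpha,\kappa)$ there are $c,\epsilon_0>0$ such that every $\epsilon$-model with these constants and $\epsilon\le\epsilon_0$ has branching*

$$b\ge c\,(\log(1/\epsilon))^{1/T}.$$

*Proof.* Take $\delta$ from Lemma 3. Since $V^\delta_{T+1}$ is not defined, some $V_t^\delta$ with $t\le T$ is defined but not regular. Apply (9) and $b^t\le b^T$. ∎

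**Remark 1.** The proof follows a single joint run. It therefore also applies when $\hat{\mathbb X}$ is infinite, and when the storage, the input correction and the choice of successor depend on the whole past.

## IV. Construction of Symbolic Models

We now match the lower bound. An abstract state will be a point of a fine net together with an interval that is believed to contain the logarithm of the error. Each step narrows the interval by a factor $\beta$. When its length reaches one, the model jumps toward the concrete state. Logarithmic scales and a stored range come from [10], [12]. Here the scale is identified over several steps, while the functions $V_j$ pay for the delay.

**Theorem 2.** *Suppose $\Sigma$ is passivable over $t\geq1$ steps. There are $\alpha,\kappa,c$ such that, for every $\epsilon\in(0,\frac12]$ and all finite $\sqrt\epsilon$-dense sets $\hat{\mathbb U}\subseteq\mathbb U_0$ and $\hat{\mathbb W}\subseteq\mathbb W$, there is an $\epsilon$-model with constants $(\alpha,\kappa)$ and branching*

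$$b\le c\,(\log(1/\epsilon))^{1/t}.$$

*Its states and outputs do not depend on $\hat{\mathbb U},\hat{\mathbb W}$. If $\Sigma$ is differentially passivable, the same holds with $b\le c$.*

*Proof.* Let $\delta,V_0,\dots,V_t$ be as in Definition 2, with $V_j\le\bar v|e|^2$. Let $a_j(x,e,u)$ be the vector supplied by (5) for the pair $V_j,V_{j-1}$. By (6), $|a_j|\le(\bar v/\delta)^{1/2}|e|$.

**Step 1: local estimates.** Take $j\in[1;t]$, $x,\xi\in\mathbb X$, $\hat u\in\mathbb U_0$ and $w,\hat w\in\mathbb W$. Put

$$e=x-\xi,\qquad d=w-\hat w,\qquad m=(|e|^2+|d|^2)^{1/2},\qquad s=s(d,h(x)-h(\xi)).$$

Let $a=a_j(x,e,\hat u)$ if $|e|\le r_0$, and $a=0$ otherwise. For small $r_0>0$, the input $u=\hat u+a$ lies in $\mathbb U$. It does not depend on $w,\hat w$. Put

$$x^+=f(x,u,w),\qquad \tilde e=x^+-f(\xi,\hat u,\hat w).$$

Then $|\tilde e|\le c_1m$ for a constant $c_1\ge1$. Let $\mu=\min\{\delta/4,1/c_0\}$. We claim that, for $r_0$ small and $\Gamma$ large,

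$$V_{j-1}(x^+,\tilde e)\le V_j(x,e)+s-\mu m^2\quad\text{if }m\le r_0,\tag{16}$$

$$V_{t-1}(x^+,\tilde e)\le\Gamma|e|^2+s-2\mu m^2\quad\text{if }m\le r_0,\tag{17}$$

$$0\le V_j(x,e)+s-\mu m^2\quad\text{if }|e|\le r_0,\tag{18}$$

$$0\le\Gamma|e|^2+s-\mu m^2\quad\text{always}.\tag{19}$$

Let $\omega=(x,\hat u,w)$ and $z=(e,a,d)$. As $|e|\to0$, we have $s=s(d,H_xe)+o(1)m^2$, uniformly in the other variables. As $m\to0$, we have $x^+=f(\omega)+o(1)$ and $\tilde e=F_\omega z+o(m)$ uniformly. Homogeneity and uniform continuity then give $V_i(x^+,\tilde e)=V_i(f(\omega),F_\omega z)+o(m^2)$ for each $i$. Hence (16) and (18) follow from (5), while (19) follows from (1).

For (17), apply (7) to $V_{t-1}$. By uniform continuity there is $\theta_0>0$ such that $V_{t-1}(x^+,\tilde e)\le s-\frac\delta2m^2$ whenever $|e|\le\theta_0m$ and $m$ is small. If $|e|>\theta_0m$, the terms in (17) other than $\Gamma|e|^2$ are $O(|e|^2)$, and a large $\Gamma$ suffices.

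Put $\bar S=\bar v+\Gamma$ and $r_1=r_0/(4c_1)$. Choose $\theta\in(0,1)$ so small that

$$16\bar Sc_1^2\theta^2\le\mu\tag{20}$$

and that, for all $i$ and $x$,

$$|V_i(x,p)-V_i(x,p')|\le\mu/2\quad\text{if }|p|,|p'|\le2c_1,\ |p-p'|\le\theta.\tag{21}$$

Set $c_2=1+c_1/\theta$ and $\Delta=1+\log(2c_1/\theta)$.

**Step 2: states and storage function.** Define $\eta>0$ by $\epsilon=2\bar Sc_2^2\eta^2$, and let $\Xi$ be a finite $\eta$-dense subset of $\mathbb X$. Let $\beta\ge2$ be the least integer with $\beta^t\ge\log(r_0/\eta)$.

For $j\in[0;t-1]$, a *block of level $j$* is an interval $[i\beta^j,(i+1)\beta^j]\subseteq[0,\beta^t]$ with $i$ an integer. A *tag* is either a block of positive level or the symbol $*$, which has level $t$. The abstract states are the pairs $(\xi,I)$ with $\xi\in\Xi$ and $I$ a tag. The external output of $(\xi,I)$ is $\xi$.

Let $\ell(e)=\log(|e|/\eta)$. Put $\chi(e,*)=\chi(0,I)=1$, and otherwise

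$$\chi(e,I)=\min\big\{1,\ \operatorname{dist}(\ell(e),I)+\max\{0,\,2|e|/r_0-1\}\big\}.$$

For a tag $I$ of level $j$, define the continuous function

$$S(x,(\xi,I))=V_j(x,e)+\Gamma\chi(e,I)|e|^2,\qquad e=x-\xi,$$

and use the input $u$ of Step 1 for this $j$. By (6), $\delta(|e|^2+|a|^2)\le S\le\bar S|e|^2$. This gives (2) and the bound on $u-\hat u$, with $\alpha=\delta$.

**Step 3: transitions.** Given $(\xi,I)$, $\hat u$ and $\hat w$, fix a point $\xi_0\in\Xi$ nearest to $f(\xi,\hat u,\hat w)$. For a block $J$ of positive level, put $R(J)=\{(\xi_0,J)\}$. For $J=[l,l+1]$, put $R(J)=Z\times\{*\}$, where $Z$ is a maximal $\theta\eta2^l$-separated subset of

$$\{\zeta\in\Xi:|\zeta-\xi_0|\le3\eta2^l\}.$$

By a volume comparison, each $R(J)$ has at most $(1+6/\theta)^n$ elements. The successors of $(\xi,I)$ are:

1. the state $(\xi_0,*)$, and the states $(\zeta,*)$ with $\zeta$ in a fixed maximal $\theta r_1$-separated subset of $\Xi$;
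2. the elements of $R(J)$, for each of the $\beta$ blocks $J$ of level $t-1$;
3. if $I\ne*$ has level $j$, the elements of $R(J)$, for each block $J$ of level $j-1$ within distance $\Delta$ of $I$.

Item 1 contributes a number of states bounded independently of $\epsilon$, and item 3 involves at most $\beta+2\Delta+2$ blocks. Hence $b\le c_3\beta$ for a constant $c_3$, which is the asserted bound.

**Step 4: the dissipation inequality.** Let $\mathcal R=S+s-\mu m^2$. Since $\chi=1$ when $|e|\ge r_0$, estimates (18) and (19) give $\mathcal R\ge0$. It suffices to find a successor whose storage $S^+$ at $x^+$ satisfies

$$S^+\le\mathcal R+\tfrac\mu2m^2+\epsilon.\tag{22}$$

Indeed, $m^2\ge S/\bar S$, so (22) gives (3) with $\kappa=\mu/(2\bar S)$.

Call a successor $(\zeta,*)$ *close* if $|x^+-\zeta|\le2c_1\theta m+c_2\eta$. A close successor has $S^+\le8\bar Sc_1^2\theta^2m^2+\epsilon$, so it satisfies (22) by (20).

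Put $e^+=x^+-\xi_0$, so that $|e^+-\tilde e|\le\eta$. If $m\ge r_1$, item 1 contains a successor within $\eta+\theta r_1$ of $x^+$, which is close. If $\theta m\le\eta$ or $|e^+|\le\theta m$, then $(\xi_0,*)$ is close. In the remaining case,

$$\eta<\theta m<|e^+|\le2c_1m<r_0/2,$$

and in particular $\ell(e^+)\in[0,\beta^t]$. We choose a level $i$ as follows.

- If $\chi(e,I)=1$ or $|e|\le\theta m$, let $i=t-1$. Estimate (17) gives $V_i(x^+,\tilde e)\le\mathcal R$. In the second case we use $\Gamma\theta^2\le\mu$, which follows from (20).
- Otherwise, let $i=j-1$. Estimate (16) gives $V_i(x^+,\tilde e)\le\mathcal R$. Here $I\ne*$, $\operatorname{dist}(\ell(e),I)<1$, and $\theta\le|e^+|/|e|\le2c_1/\theta$. Thus $\operatorname{dist}(\ell(e^+),I)\le\Delta$.

Let $J$ be a block of level $i$ containing $\ell(e^+)$. By item 2 or item 3, respectively, all elements of $R(J)$ are successors.

If $i\ge1$, then $\chi(e^+,J)=0$. By (21) and homogeneity, the successor $(\xi_0,J)$ satisfies

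$$S^+=V_i(x^+,e^+)\le V_i(x^+,\tilde e)+\tfrac\mu2m^2\le\mathcal R+\tfrac\mu2m^2.$$

If $i=0$ and $J=[l,l+1]$, then $\eta2^l\le|e^+|\le\eta2^{l+1}$. A point of $\Xi$ nearest to $x^+$ lies within $3\eta2^l$ of $\xi_0$. Hence some $\zeta\in Z$ satisfies $|x^+-\zeta|\le\eta+\theta\eta2^l\le\eta+2c_1\theta m$, and $(\zeta,*)$ is close. This proves (22).

**Step 5: the differentially passivable case.** If $V$ dominates itself, we may take $V_1=\dots=V_t=V$ for any $t$. The constants $\alpha,\kappa,c_3,r_0$ and the number $\eta$ then do not depend on $t$. Choosing $t$ with $2^t\ge\log(r_0/\eta)$ gives $\beta=2$ and $b\le2c_3$. ∎

**Remark 2.** For $T<\infty$, Theorems 1 and 2 show that selecting the successor takes $\frac1T\log\log(1/\epsilon)+O(1)$ bits per step. The models contain long jumps, which makes them conservative for controller synthesis. This is unavoidable: by Lemma 3 with $r=1/\Lambda$, every model with fixed constants and small $\epsilon$ has a jump of size at least $\Lambda^{-2}$.

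## V. Converse Result

We next characterize bounded branching. The following assumption does not involve the supply rate.

**Assumption 1.** There is a continuous positive definite matrix function $Y$ on $\mathbb X$ such that, for all $\omega\in\Omega$ and all $e$, some $d$ satisfies

$$|F_\omega(e,0,d)|^2_{Y(f(\omega))}+|e|^2+|d|^2\le|e|^2_{Y(x)}.$$

It holds with $d=0$ when $f$ contracts uniformly in $x$ in a continuous Riemannian metric, and so for linear systems with $A$ Schur stable. It also holds when $\partial f/\partial w$ is onto at every point of $\Omega$, as in the example of [1]: take the least-norm $d$ with $F_\omega(e,0,d)=0$, and a large multiple of the identity as $Y$.

**Theorem 3.** *Under Assumption 1, the following are equivalent.*

*(a) $\Sigma$ is differentially passivable.*

*(b) For some $(\alpha,\kappa)$, there are $\epsilon$-models with these constants and uniformly bounded branching for all $\epsilon\in(0,\frac12]$.*

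*(c) For some $(\alpha,\kappa)$, there are $\epsilon$-models with these constants and branching $(\log(1/\epsilon))^{o(1)}$ along a sequence $\epsilon\to0$.*

*Proof.* Theorem 2 shows that (a) implies (b), and (b) trivially implies (c). Assume (c) and take $\delta$ from Lemma 3. By (9), the functions $V_j=V_j^\delta$ are defined for all $j$. We glue finitely many of them with slowly varying weights, an idea borrowed from IMS localization [18].

By Young's inequality there is $c_4>0$ such that, for all $x,\bar z,z'$,

$$g_{\delta/4}(x,\bar z+z')\le g_{\delta/2}(x,\bar z)+c_4|z'|^2.\tag{23}$$

For an integer $t$ to be chosen, put $\psi_j=j/(1^2+\dots+t^2)^{1/2}$. All sums below are over $j\in[1;t]$. We have $\psi_0=0$, $\sum\psi_j^2=1$ and $\sum(\psi_j-\psi_{j-1})^2\le3/t^2$. Define

$$V(x,e)=\min_{e^1,\dots,e^t}\Big\{\sum V_j(x,e^j)+2c_4|e'|^2_{Y(x)}\Big\},\qquad e'=e-\sum\psi_je^j.\tag{24}$$

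By (6) the objective is uniformly coercive, so $V\in\mathcal V$. We show that $V$ $\delta/4$-dominates itself when $t$ is large.

Given $x,e,u$, take a minimizer in (24). Let $a^j$ be supplied by (5) for $V_j,V_{j-1}$ at $(x,e^j,u)$, and put $a=\sum\psi_ja^j$. Given $w,d$, let $d'$ be supplied by Assumption 1 for $e'$. Put $z=(e,a,d)$, $z'=(e',0,d')$ and $\bar z=z-z'=(\bar e,a,\bar d)$. Finally, put

$$d^j=\psi_j\bar d-LH_x(e^j-\psi_j\bar e),\qquad z^j=(e^j,a^j,d^j).$$

Then $\sum\psi_jz^j=\bar z$, and each $z^j-\psi_j\bar z$ has the form appearing in (4). Expanding the quadratic form gives

$$\sum g_{\delta/2}(x,z^j)-g_{\delta/2}(x,\bar z)=\sum g_{\delta/2}(x,z^j-\psi_j\bar z)\ge0.$$

With (23), we obtain

$$g_{\delta/4}(x,z)\le\sum g_\delta(x,z^j)-\tfrac\delta2\sum|z^j|^2+c_4|z'|^2.\tag{25}$$

To bound $V(f(\omega),F_\omega z)$, use in (24) the components $F_\omega z^2,\dots,F_\omega z^t,0$. The remainder is $F_\omega z'+\rho$, where $\rho=\sum(\psi_j-\psi_{j-1})F_\omega z^j$. By the Cauchy–Schwarz inequality, $|\rho|^2\le3t^{-2}\sum|F_\omega z^j|^2$. Young's inequality and Assumption 1 give

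$$|F_\omega z'+\rho|^2_{Y(f(\omega))}\le|e'|^2_{Y(x)}-\tfrac12|z'|^2+\frac{c_5}{t^2}\sum|z^j|^2,$$

with $c_5$ independent of $t$. Combining this with (25), and with (5) for each $j$, yields

$$V(f(\omega),F_\omega z)+g_{\delta/4}(x,z)\le V(x,e)+\Big(\frac{2c_4c_5}{t^2}-\frac\delta2\Big)\sum|z^j|^2.$$

The last term is nonpositive for large $t$, which proves (a). ∎

**Corollary 1.** *Let $f=Ax+Bu+Dw$ and $h=Cx$, with $A$ Schur stable. Then (a)–(c) hold if and only if there are $P\succ0$, $K$ and $\kappa'\in(0,1)$ with*

$$|(A+BK)e+Dd|_P^2\le(1-\kappa')|e|_P^2+s(d,Ce)\quad\text{for all }e,d.\tag{26}$$

*Proof.* Assume (c). In the preceding proof, $Y$ can be taken constant, the $V_j$ are quadratic forms independent of $x$, and all minimizers are linear in $e$. Hence $V=|e|_P^2$ and $a=Ke$, and (5) and (6) give (26). Conversely, multiply (26) by $1-\tau$ and argue as for (10). This shows that $(1-\tau)|e|_P^2$ dominates itself for small $\tau>0$. ∎

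Apart from input constraints, (26) is incremental passivability as defined in [1], with $\mathcal G(x,x')=|x-x'|_P^2$ and $\mathcal H(x)=Kx$.

## VI. Example

For $\gamma>0$, consider the scalar subsystem

$$x^+=u\sin w,\qquad h(x)=x,$$

with $\mathbb U_0=[-\gamma,\gamma]$, $\mathbb X=\mathbb U=[-2\gamma,2\gamma]$ and $\mathbb W=[-4\gamma,4\gamma]$. We take the coupling and supply rate from the example of [1], with $\lambda=\frac12$:

$$M=\exp(-\tau\mathcal L)-I,\qquad s(d,y)=d^2+dy.$$

Here $\tau>0$ and $\mathcal L$ is the Laplacian of any undirected graph with $N$ vertices. The compositional inequality reads $M^2+M\preceq0$, which holds, and $M\mathbb X^N\subseteq\mathbb W^N$. In Theorem 2, the set $\hat{\mathbb W}$ can be chosen to contain all coordinates of $M\Xi^N$. By [1, Theorem 2], the sum of the storage functions is then a simulation function for the network, for every $\gamma$.

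The horizon equals that of the linear system $x^+=\gamma w$. Indeed, this is the linearization at the equilibrium $(x,u,w)=(0,\gamma,0)$, so any functions $V_j$ for the subsystem give functions $V_j(0,\cdot)$ for the linear system. Conversely, the quadratic forms from the proof of Lemma 2, with $a=0$, work for the subsystem because $|u\cos w|\le\gamma$ on $\Omega$.

Put $q_j=1-\gamma^2P_j$. The recursion of Lemma 2 becomes $q_0=1$, $q_{j+1}=1-\gamma^2/(4q_j)$. For $\gamma>1$ and $\varphi=\arccos(1/\gamma)$, induction gives

$$q_j=\frac{\sin((j+2)\varphi)}{2\cos\varphi\,\sin((j+1)\varphi)},\qquad\text{so}\qquad T=\Big\lceil\frac\pi\varphi\Big\rceil-2.$$

For $\gamma<1$, the function $\frac12(x-x')^2$ certifies incremental passivity for inputs in $\mathbb U_0$, and rounding as in [1] applies. The results are as follows.

| Gain | Order of the least branching |
|---|---|
| $\gamma\ge2$ | $\log(1/\epsilon)$ |
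| $\sqrt2\le\gamma<2$ | $(\log(1/\epsilon))^{1/2}$ |
| $\sec\frac{\pi}{T+2}\le\gamma<\sec\frac{\pi}{T+1}$, with $T\ge3$ | $(\log(1/\epsilon))^{1/T}$ |
| $\gamma<1$ | $1$ |

At $\gamma=1$ we have $q_j=\frac{j+2}{2(j+1)}>0$, so $T=\infty$. Yet no $V$ dominates itself: at the equilibrium above, adding (5) for $(e,d)=(1,-1)$ and $(-1,1)$ gives $4\delta\le0$. Assumption 1 holds with $Y=1$, so Theorem 3 excludes bounded branching. Every exponent $1/t$ is attainable in this case, but not with constants $(\alpha,\kappa)$ independent of $t$.

## VII. Conclusion

We showed that nondeterminism can replace incremental passivity in the construction of storage functions. For the models of Definition 1 and a finite passivation horizon $T$, the least branching has order $(\log(1/\epsilon))^{1/T}$. Under Assumption 1, bounded branching is equivalent to differential passivability, and otherwise the branching grows at least like a positive power of $\log(1/\epsilon)$. The lower bounds do not cover general $\mathcal K_\infty$ comparison functions, unrestricted input corrections, or general matrices $W,\hat W,H$.
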